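\documentclass[11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm,parskip}
\newcommand{\DD}{{\rm d}}
\newcommand{\I}{{\rm i}}
\newcommand{\Log}{{\rm Log}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pt}{\mathsf{e}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\Risk}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Resolution limits of workload estimation from aggregated input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The work entering an M/G/1 queue with load $\rho$ is recorded in $n$ intervals of length $\delta$, and the goal is to estimate $\PP(Y\le w)$, where $Y$ is the stationary workload. We determine the minimax absolute error when nothing is assumed about the arrival rate or the job sizes. Up to absolute constants it equals
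\[
\rho\,\min\Big\{1,\ \frac1{\sqrt{u(1+u)}\,\log n}+\sqrt{\frac un}\,\Big\},\qquad u=\frac{w}{\rho(1-\rho)\delta},
\]
for all $n\ge2$, $w$, $\delta$ and $\rho$. The workload distribution can therefore be resolved down to levels of order $\delta/\log^2n$, and no further. The rate is attained by an explicit Laplace-transform based estimator. If job sizes are known to be at most $b$, the minimax rate at a fixed level becomes $(\log n)^{-j}$, where $j=\lfloor w/b\rfloor+1$ is the smallest number of jobs that can exceed that level.
\end{abstract}

\section{Introduction}
We study the following estimation problem. Jobs arrive at a server of unit speed according to a Poisson process of rate $\lambda$. Their sizes are i.i.d.\ copies of $B>0$, and the load $\rho=\lambda\E[B]$ is below one. Individual jobs are not seen. We only have the amounts of work $X_1,\dots,X_n$ that arrive in $n$ consecutive intervals of length $\delta$, and from these we want to estimate $F^Y(w)=\PP(Y\le w)$, with $Y$ the stationary workload.

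Den Boer and Mandjes \cite{BM} insert the empirical Laplace transform into the Pollaczek--Khinchine formula and invert the result. For a fixed queue satisfying smoothness and moment conditions, they prove an error bound $O(n^{-1/2}\log(n+1))$. Their constant contains the factor $e^{2\lambda\delta}$. On a communication link, the application that motivates them, one interval may hold thousands of packets, and the bound is then void. This raises a question: \emph{what do aggregated measurements reveal about the workload if the number of jobs per interval is not limited?} Feeding the $X_i$ into Lindley's recursion locates the workload to within $\delta$. It is not clear how far below that scale one can see.

Our main contribution is an answer up to absolute constants. Put
\begin{equation}\label{eq:rate}
\tau:=\rho(1-\rho)\delta,\qquad
\varepsilon_n(u):=\min\Big\{1,\ \frac1{\sqrt{u(1+u)}\,\log n}+\sqrt{\frac un}\,\Big\}.
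\end{equation}
We show that the minimax error over all M/G/1 queues with load $\rho$ has order $\rho\,\varepsilon_n(w/\tau)$, uniformly from light to heavy traffic. At a fixed level the optimal rate is thus $1/\log n$. For given $\rho$ and $\delta$, uniformly consistent estimation at levels $w_n$ is possible if and only if
\[
\tau/\log^2n\ \ll\ w_n\ \ll\ n\tau .
\]
The square may be unexpected, since in the worst case the empirical transform is only reliable at frequencies up to order $(\log n)/\tau$. The second logarithm is gained by analytic continuation, which our estimator carries out with a Bessel series.

We then consider jobs with a known maximal size $b$, as is the case for packets. The minimax rate turns out to be $(\log n)^{-\lfloor w/b\rfloor-1}$. It gains one logarithm each time the level reaches a multiple of $b$.

{\it Literature.} A first line of related work is transform-based inference for queues and risk processes. Closest to us are \cite{BM} and Zhang and Yang \cite{ZY}. The latter derive convergence rates for a Fourier estimator of the ruin probability, the dual of $\PP(Y>w)$, from low-frequency observations of a L\'evy risk process. For this estimation problem we know of no earlier matching lower bounds, and of no bounds that are uniform in the arrival rate, the level and the load. Ravner \cite{Ra} and Jacobovic and Kobzantsev \cite{JK} treat the reverse problem of estimating job sizes from workload samples; \cite{JK} builds on the estimator of \cite{BM}.

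A second line concerns estimation of the jump measure itself, beginning with Buchmann and Gr\"ubel \cite{BG}. Neumann and Rei\ss\ \cite{NR} obtain optimal rates for integrals of smooth test functions against the L\'evy characteristics. These rates are logarithmic when the characteristic function decays fast. Duval \cite{Du} shows that the jump law cannot be estimated if the number of jobs per interval grows too quickly. Duval and Kappus \cite{DK} give upper bounds when it grows logarithmically, and choose a frequency cutoff from the size of the empirical transform, as we do. These papers make some logarithmic rate plausible here. They do not give its power or its dependence on $w$ and $\rho$, because $F^Y(w)$ is a nonlinear and nonsmooth functional of the jump measure.

Several of our tools are classical. The continuation uses a quenching function in the manner of Carleman, Goluzin and Krylov; see \cite{Ai}. The lower bounds rest on moment matching, surveyed in \cite{WY}. For bounded jobs we combine moment fitting with polynomial approximation, as in \cite{KV}, using exponential moments as in \cite{MS}.

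{\it Organization.} Section \ref{sec:est} defines the estimator, and Section \ref{sec:main} establishes the minimax rate. Bounded job sizes are the subject of Section \ref{sec:bdd}. The lemmas used along the way are proved in Section \ref{sec:aux}, and Section \ref{sec:disc} concludes.

{\it Notation.} Let $\C_+=\{s:\Re s\ge0\}$ and $H_r=\{s\in\C_+:|s|\le r\}$. We write $\tilde X(s)=\E[e^{-sX}]$ for a random variable, $\tilde\mu(s)=\int e^{-sx}\mu(\DD x)$ for a measure, and $\bar f(s)=\int_0^\infty e^{-sx}f(x)\DD x$ for a function. The unit mass at $x$ is $\pt_x$. The norm $\|\cdot\|_1$ is the $L^1$ or total variation norm, and ${\rm TV}(P,Q)=\frac12\|P-Q\|_1$. Unless stated otherwise, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

\section{Model and estimator}\label{sec:est}
A queue is described by the finite measure $\nu(\DD x)=\lambda\delta\,\PP(B\in\DD x)$ on $(0,\infty)$, whose first moment is $\rho\delta$. The observations are i.i.d.\ copies of $X$, and
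\[
\tilde X(s)=e^{-\psi(s)},\qquad \psi(s):=\int(1-e^{-sx})\,\nu(\DD x),\qquad
\tilde Y(s)=\frac{(1-\rho)s}{s-\psi(s)/\delta}.
\]
The last identity is the Pollaczek--Khinchine formula. Equivalently,
\begin{equation}\label{eq:PK}
Y\stackrel{\rm d}=\sum_{i=1}^NU_iB_i^*,\qquad \PP(N=l)=(1-\rho)\rho^l\quad(l\ge0),
\end{equation}
where the $U_i$ are uniform on $[0,1]$, the $B_i^*$ have law $\mu(\DD x)=x\nu(\DD x)/(\rho\delta)$, and all variables are independent.

Let $\tilde X_n(s)=n^{-1}\sum_ie^{-sX_i}$ and $\ell:=(\log n)/500$. Let $\rho_n$ be any statistic with values in $[0,1]$. It serves as an estimate of the load, and we take $\rho_n=\rho$ if the load is known. The estimator has three ingredients.

(i) \emph{The cutoff.} Let $r_n$ be the smallest $r$ in the grid $\{2^k/\delta:k\in\mathbb Z\}$ for which
\[
\Phi_n(r):=\rho_n(2-\rho_n)\delta r+\log\tilde X_n(r)\ \ge\ \ell .
\]

(ii) \emph{The plug-in transform.} Suppose $\tilde X_n$ has no zero in $H_{r_n}$, and let $\Log\tilde X_n$ be its continuous logarithm there, vanishing at $0$. Following \cite{BM}, put
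\[
\tilde Y_n(s):=\frac{(1-\rho_n)s}{s+\delta^{-1}\Log\tilde X_n(s)} .
\]
We replace this value by $0$ wherever it is undefined or has modulus above $2$.

(iii) \emph{The inversion.} For $r>0$ we define a linear functional $\Inv_r$. If $wr>\ell/9$, it is a truncated Bromwich integral:
\begin{equation}\label{eq:brom}
\Inv_rf:=\frac1{2\pi\I}\int_{1/w-\I r/2}^{1/w+\I r/2}e^{sw}f(s)\,\DD s .
\end{equation}
If $wr\le\ell/9$, let $R:=\sqrt{\ell r/w}\ge3r$, and let $a_k:=J_k(2wR)$, with $J_k$ the Bessel function of the first kind. Put
\[
K(s):=e^{\ell r/s}\Big(\frac{a_1s^2}{R(s+R)}+\sum_{k\ge2}a_k\Big(\frac sR\Big)^k\Big).
\]
With $\Gamma_r$ the semicircle from $-\I r$ through $r$ to $\I r$, we then set
\begin{equation}\label{eq:bess}
\Inv_rf:=\frac1{2\pi\I w}\Big(\int_{\Gamma_r}K'(s)f(s)\,\DD s-K(\I r)f(\I r)+K(-\I r)f(-\I r)\Big).
\end{equation}
If $\ell\ge18$, both versions only use values of $f$ in $H_r\setminus\{0\}$.

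The estimator $F_n^Y(w)$ is the point of $[1-\rho_n,1]$ nearest to
\begin{equation}\label{eq:est}
1-\rho_n+\Re\,\Inv_{r_n}\Big[\frac{\tilde Y_n(s)-1+\rho_n}{s}\Big].
\end{equation}
If $\ell<18$, if $r_n$ does not exist, or if $\tilde X_n$ has a zero in $H_{r_n}$, we put $F_n^Y(w)=1$.

Neither the problem nor the estimator depends on the unit of time. \emph{In all proofs and lemmas we choose this unit so that $\tau=1$.} We also write
\[
\chi(s):=\rho\delta s-\psi(s)=\int(e^{-sx}-1+sx)\,\nu(\DD x),\qquad D(s):=s+\rho\chi(s),\qquad\Phi(r):=r+\chi(r),
\]
and $G(w):=\PP(Y\le w\mid Y>0)$. Then $F^Y=1-\rho+\rho G$, and
\begin{equation}\label{eq:G}
\tilde Y(s)=\frac s{D(s)},\qquad \bar G(s)=\frac{\tilde Y(s)-1+\rho}{\rho s}=\frac{\psi(s)}{\rho\delta s}\cdot\frac1{D(s)} .
\end{equation}
On $(0,\infty)$ the ratio $\Phi(r)/r$ is nondecreasing and at least one, while $\Phi(r)/r^2$ is nonincreasing. In particular, $2\Phi(r)\le\Phi(2r)\le4\Phi(r)$.

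\section{Main result: minimax rate}\label{sec:main}
For given $\rho$ and $\delta$, let
\[
\Risk_n(w):=\inf_{\hat F}\ \sup_{\nu}\ \E\big[|\hat F-F^Y(w)|\big].
\]
The supremum is over all queues with load $\rho$. The infimum is over all estimators based on $X_1,\dots,X_n$, which may use the value of $\rho$. Recall $\tau$ and $\varepsilon_n$ from \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
For all $n\ge2$, $w>0$, $\delta>0$ and $\rho\in(0,1)$,
\[
\Risk_n(w)\asymp\rho\,\varepsilon_n(w/\tau).
\]
\end{theorem}

The upper bound is the case $\rho_n=\rho$ of the next result, which we prove first.

\begin{theorem}\label{thm:up}
For every stable M/G/1 queue, all $n\ge2$, $w>0$, $\delta>0$, and every choice of $\rho_n$,
\[
\E\big[|F_n^Y(w)-F^Y(w)|\big]\lesssim\rho\,\varepsilon_n(w/\tau)+\frac{\E[|\rho_n-\rho|]}{1-\rho}.
\]
\end{theorem}

\begin{proof}
Distinguishing between $u$ below and above $(n/\log^2n)^{1/3}$, we see that
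\begin{equation}\label{eq:floor}
\varepsilon_n(u)\gtrsim(n\log n)^{-1/3}\gtrsim n^{-2/5}\qquad\text{for all }u>0 .
\end{equation}
The error never exceeds $\max\{\rho,\rho_n\}\le\rho+|\rho_n-\rho|$. This settles the cases $\ell<18$ and $w>n$, in which $\varepsilon_n(w)\gtrsim1$, so we exclude them. It also bounds the error by $11|\rho_n-\rho|/(1-\rho)$ outside the event
\[
E_n:=\{|\rho_n-\rho|\le\rho(1-\rho)/10\},
\]
and by $1.1\rho$ on it. Define $r_*$ by $\Phi(r_*)=6\ell$, and let
\[
\Delta(s):=\frac{\tilde X_n(s)}{\tilde X(s)}-1,\qquad A_n:=\Big\{\sup_{H_{r_*}}|\Delta|\le\tfrac12\Big\}.
\]
Step 1 shows that the complement of $A_n$ is negligible. Steps 2--4 bound the error on $A_n\cap E_n$.

{\bf Step 1.} For $s\in H_{r_*}$, Lemma \ref{lem:tr} gives
\begin{equation}\label{eq:var}
n\,\E[|\Delta(s)|^2]=\frac{\tilde X(2\Re s)}{|\tilde X(s)|^2}-1
=\exp\Big(\int|1-e^{-sx}|^2\nu(\DD x)\Big)-1\le e^{4\Phi(|s|)}-1\le e^{24\ell}.
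\end{equation}
Put $\xi_i=\rho\delta-X_i$, so that $\E[\xi_i]=0$, $\E[e^{s\xi_i}]=e^{\chi(s)}$ and $1+\Delta(s)=n^{-1}\sum_ie^{s\xi_i-\chi(s)}$. By Lemma \ref{lem:tr}, both $|\chi|$ and $r_*|\chi'|$ are at most $24\ell$ on $H_{r_*}$. Since $\E[\xi_1^-]=\E[\xi_1^+]$, we have $\E[r_*|\xi_1|e^{r_*\xi_1^+}]\le2\E[e^{2r_*\xi_1}]\le2e^{24\ell}$. Hence
\[
\E\Big[r_*\sup_{H_{r_*}}|\Delta'|\Big]\le e^{24\ell}\,\E\big[(r_*|\xi_1|+24\ell)e^{r_*\xi_1^+}\big]\lesssim e^{48\ell}.
\]
Place $\lceil\sqrt n\rceil$ equally spaced points on the boundary of $H_{r_*}$. By the maximum principle, $A_n$ holds if $|\Delta|\le1/4$ at these points and $r_*\sup|\Delta'|\le\sqrt n/12$. The inequalities of Chebyshev and Markov now yield
\[
1-\PP(A_n)\lesssim e^{48\ell}n^{-1/2}\le n^{-2/5}.
\]
By \eqref{eq:floor}, the event $E_n\setminus A_n$ contributes $O(\rho\,\varepsilon_n(w))$ to the risk.

{\bf Step 2.} We locate the cutoff. Observe that $\Phi(r)=\rho(2-\rho)\delta r+\log\tilde X(r)$. On $A_n\cap E_n$ it follows that
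\[
|\Phi_n(r)-\Phi(r)|\le r/5+\log2\le\Phi(r)/5+1,\qquad r\le r_* .
\]
Thus $\Phi_n(r)<\ell$ whenever $\Phi(r)<\ell/2$. At the grid point in $(r_*/2,r_*]$ we have $\Phi\ge3\ell/2$, and so $\Phi_n\ge\ell$. Therefore $r_n$ exists and belongs to the deterministic set $\mathcal S$ of grid points with $\ell/2\le\Phi(r)\le6\ell$. This set has at most four elements, each of size at most $6\ell$. For $r\in\mathcal S$, Lemma \ref{lem:inv} gives
\begin{equation}\label{eq:bias}
|G(w)-\Inv_r\bar G|\lesssim\frac1\ell\min\Big\{\frac1w,\frac1{\sqrt w}\Big\}\asymp\frac1{\sqrt{w(1+w)}\,\log n}.
\end{equation}

{\bf Step 3.} On $A_n\cap E_n$, let $\vartheta=(1-\rho_n)/(1-\rho)\in[0.9,1.1]$ and
\[
\bar G_n(s):=\frac{\tilde Y_n(s)/\vartheta-1+\rho}{\rho s}.
\]
The quantity \eqref{eq:est} equals $\vartheta(1-\rho+\rho\,\Re\,\Inv_{r_n}\bar G_n)$, and $F^Y(w)$ is within $|\rho_n-\rho|$ of $[1-\rho_n,1]$. Consequently,
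\begin{equation}\label{eq:split}
|F_n^Y(w)-F^Y(w)|\le1.1\rho\,|\Inv_{r_n}\bar G_n-G(w)|+\frac{2|\rho_n-\rho|}{1-\rho}.
\end{equation}
Let $D_n=D+\rho\log(1+\Delta)$, so that $|D_n-D|\le2\rho|\Delta|$. If $|D_n(s)|\ge\vartheta|s|/2$, then $\tilde Y_n=\vartheta s/D_n$ and $|\bar G_n-\bar G|=|D_n-D|/(\rho|DD_n|)$. Otherwise $\tilde Y_n=0$ and $|\bar G_n-\bar G|=1/(\rho|D|)$. In this second case $|D_n-D|\ge0.45|s|$, because $|D(s)|\ge|s|$. In both cases Lemma \ref{lem:tr} yields
\begin{equation}\label{eq:Z}
|\bar G_n(s)-\bar G(s)|\lesssim Z(s):=\frac{|\Delta(s)|}{|s|\,\Phi(|s|)},\qquad s\in H_{r_n}\setminus\{0\}.
\end{equation}

{\bf Step 4.} The functional $\Inv_r$ integrates against a complex measure; let $|\Inv_r|$ be its variation. In view of \eqref{eq:floor} and \eqref{eq:bias}--\eqref{eq:Z}, it suffices to show that for each $r\in\mathcal S$,
\[
\int\E[Z]\,\DD|\Inv_r|\lesssim\sqrt{w/n}+n^{-2/5}.
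\]
In the case \eqref{eq:bess}, the measure $|\Inv_r|$ lives on $|s|=r$ and has mass $O(re^{2\ell})$ by Lemma \ref{lem:inv}. By \eqref{eq:var}, the integral is $O(e^{14\ell}n^{-1/2})$.

In the case \eqref{eq:brom}, we apply \eqref{eq:var} separately for $\Phi(|s|)\le1$ and $\Phi(|s|)>1$. Since $\Phi(|s|)\ge|s|$, this gives
\[
\E[Z(s)]\lesssim n^{-1/2}\big(|s|^{-3/2}+e^{12\ell}|s|^{-1}\big).
\]
Integrating over $s=1/w+\I y$, $|y|\le r/2$, we obtain at most a constant times
$\sqrt{w/n}+e^{12\ell}n^{-1/2}\log(2+wr)$. As $wr\le6\ell n$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the lower bound remains. We apply Lemma \ref{lem:two} to two pairs of measures, one for each term of $\varepsilon_n$.

{\bf Step 1.} Let $t=\min\{1,\sqrt{w/n}\}$ and
\[
\nu_0=\frac{\pt_w+\frac12\pt_{2w}}{16w},\qquad\nu_1=\frac{(1+t)\pt_w+\frac12(1-t)\pt_{2w}}{16w}.
\]
In the notation of Lemma \ref{lem:two}, $m=1/8$ and $M(w)=\|M\|_\infty=t/32$. Each observation is a function of two independent Poisson counts. The Kullback--Leibler divergence between the two samples is therefore at most $3nt^2/(32w)\le3/32$. By Pinsker's inequality the lemma applies, and $\Risk_n(w)\gtrsim\rho t$.

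{\bf Step 2.} Let $C_1$ be the constant of Lemma \ref{lem:wave} for $j=1$, and put
\[
d=\frac1{1000\,C_1},\qquad x_0=\min\Big\{\frac wd,\frac12\Big\},\qquad a=w-dx_0\ge0,\qquad k=\Big\lceil2\log n+\frac2{\sqrt{x_0}}\Big\rceil+10 .
\]
With the function $g$ from that lemma, define
\[
M(x)=\gamma\,g\Big(\frac{x-a}d\Big),\qquad\gamma=\frac{d^2\sqrt{x_0}}{C_1kw},\qquad\sigma=-M''.
\]
Then $M(x)=\int\min\{x,y\}\sigma(y)\DD y$ for $x\ge0$. Since $a+dy\le w(1+y/x_0)$ for $y\ge0$, Lemma \ref{lem:wave} gives
\[
\int x|\sigma(x)|\,\DD x\le d,\qquad\|\sigma\|_1\le d/w\le1/x_0\le k^2 .
\]
Lemma \ref{lem:hide} provides $\nu_0,\nu_1$ with difference $\sigma$ and common first moment $m\le41d$. The distance between the two samples is at most $nk^2e^{-k}\le\frac12$. Moreover,
\[
M(w)-4m\|M\|_\infty\ge\gamma/2-164\,dC_1\gamma\ge\gamma/4 .
\]
Lemma \ref{lem:two} and $x_0\asymp w/(1+w)$ now give
\[
\Risk_n(w)\gtrsim\rho\gamma\asymp\frac{\rho\,x_0}{w(1+\sqrt{x_0}\log n)}\asymp\frac\rho{1+\sqrt{w(1+w)}\,\log n}.
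\]
The larger of the bounds from Steps 1 and 2 has order $\rho\,\varepsilon_n(w)$.
\end{proof}

\begin{remark}
The lower bound holds even though the load is known. If it is not known, one can take $\rho_n=\min\{1,(n\delta)^{-1}\sum_iX_i\}$, for which $\E[|\rho_n-\rho|]\le\sqrt{\lambda\E[B^2]/(n\delta)}$. The extra term in Theorem \ref{thm:up} is then of order $n^{-1/2}$, and it involves $\lambda$ only through the variance of the input.
\end{remark}

\section{Application: bounded job sizes}\label{sec:bdd}
The queues in Step 2 above differ in their jobs of size close to $w$. If such jobs are ruled out, the level can only be exceeded by several jobs together, and each of them smooths $F^Y$. Let $\Risk_n^b(w)$ be defined as $\Risk_n(w)$, with the supremum restricted to queues with $B\le b$.

\begin{theorem}\label{thm:bdd}
Fix $\rho\in(0,1)$ and $\delta,b,w>0$, and let $j=\lfloor w/b\rfloor+1$. Then
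\[
\Risk_n^b(w)\asymp(\log n)^{-j},\qquad n\ge2,
\]
with constants that depend on $\rho,\delta,b,w$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $\rho,\delta,b,w$. Since $\Risk_n^b(w)$ is nonincreasing in $n$ and at most one, we may take $n$ large. By a \emph{uniform sum} we mean a sum of independent variables that are uniform on intervals $[0,b_1],[0,b_2],\dots$, with all lengths $b_i\le b$. Steps 1 and 2 prove the upper bound, and Step 3 the lower bound.

{\bf Step 1.} Let $S$ be a uniform sum with fewer than $l$ terms. On $[0,b]$, consider
\[
T(y)=\PP(S>w-y),\qquad f(x)=\int_0^1T(xt)\,\DD t .
\]
Thus $f(x)$ is the probability of exceeding $w$ after a term of length $x$ has been added to $S$. We claim that, almost everywhere,
\begin{equation}\label{eq:DT}
(x(b-x))^{j/2}\,|f^{(i)}(x)|\lesssim l^j,\qquad1\le i\le j .
\end{equation}
By Lemma \ref{lem:unif}, $S$ has density at most $4l/w$ on $(w/2,\infty)$. Hence $0\le xf'(x)\le T(x)-T(0)\le4lx/w$, the last step being trivial for $x\ge w/2$. This covers $i=1$.

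For $2\le i\le j$ we have $w-y\ge(i-2)b+(b-y)$, and Lemma \ref{lem:unif} gives $|T^{(i-1)}(y)|\lesssim l^{i-1}/(b-y)$. The identities
\[
f^{(i-1)}(x)=\int_0^1t^{i-1}T^{(i-1)}(xt)\,\DD t,\qquad xf^{(i)}+if^{(i-1)}=T^{(i-1)}
\]
then show that $|f^{(i)}(x)|\lesssim l^{i-1}/(x(b-x))$. As $j/2\ge1$ in this case, \eqref{eq:DT} follows.

We use the following Jackson inequality \cite[Theorems 2.1.1 and 7.2.1]{DT}. Let $\phi$ be continuous on $[\alpha,\beta]$, with $\phi^{(j-1)}$ locally absolutely continuous in the interior, and let $k>j$. Then the uniform distance from $\phi$ to the polynomials of degree at most $k$ is bounded by
\[
C(j)\,k^{-j}\,\big\|((z-\alpha)(\beta-z))^{j/2}\phi^{(j)}(z)\big\|_\infty .
\]
For $\phi(z)=f(-b\log z)$ on $[1/e,1]$, this is $O(l^jk^{-j})$ by \eqref{eq:DT}. The best polynomial is bounded by $2$ on $[1/e,1]$, so its coefficients are at most $C_0^k$ in modulus, with $C_0$ absolute. For probability measures $\mu,\mu'$ on $(0,b]$ we conclude that
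\begin{equation}\label{eq:mom}
\Big|\int f\,\DD(\mu'-\mu)\Big|\lesssim l^jk^{-j}+C_0^k\sum_{i=1}^k|\tilde\mu'(i/b)-\tilde\mu(i/b)| .
\end{equation}

{\bf Step 2.} The measure $\mu$ in \eqref{eq:PK} satisfies $\tilde\mu(s)=v(s)/\tilde X(s)$, where $v(s)=\E[Xe^{-sX}]/(\rho\delta)$. Let $v_n$ be the empirical version of $v$, and put $t_n=\min\{1,v_n/\tilde X_n\}$. For real $s\ge1/b$,
\[
|t_n(s)-\tilde\mu(s)|\le\frac{|v_n(s)-v(s)|+|\tilde X_n(s)-\tilde X(s)|}{\tilde X(s)} .
\]
The right-hand side has mean $O(e^{\delta s}n^{-1/2})$, because $\tilde X(s)\ge e^{-\delta s}$ by Jensen's inequality.

Fix a weakly dense sequence of probability measures on $(0,b]$. Let $\mu_n$ be its first member that comes within $1/n$ of the infimum of $\mu'\mapsto\sum_{i=1}^k|\tilde\mu'(i/b)-t_n(i/b)|$. Let $\hat F$ be the probability that the sum \eqref{eq:PK} is at most $w$ when $\mu$ is replaced by $\mu_n$. Given $N=l$, we exchange the laws of the $l$ lengths one at a time, condition on the other lengths, and apply \eqref{eq:mom}. This gives
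\[
\E\big[|\hat F-F^Y(w)|\big]\lesssim\sum_{l\ge1}\rho^l\,l\,\Big(l^jk^{-j}+k\,(C_0e^{\delta/b})^kn^{-1/2}\Big).
\]
For $k=\lfloor c\log n\rfloor$ with $c$ small, this is $O((\log n)^{-j})$.

{\bf Step 3.} Decreasing $b$ only shrinks the class of queues. We may therefore assume that $x_1:=w-(j-1)b$ lies in $(0,b)$, with the same $j$. Let $d>0$ be a small constant and $k=\lceil2\log n\rceil$. Take $g$ from Lemma \ref{lem:wave}, with this $j$ and $x_0=1/2$, and put
\[
V(x)=\gamma\,g\Big(\frac{x-x_1}d+\frac12\Big),\qquad\gamma=\frac{d^{j+1}}{bC_j(\sqrt2k)^j},\qquad M=V^{(j-1)},\qquad\sigma=-M''.
\]
Then $\|\sigma\|_1\le d/b$. Take the measures of Lemma \ref{lem:hide}, and add $(d/b)\pt_b$ to both. For small $d$, the resulting $\nu_0,\nu_1$ live on $(0,b-d]\cup\{b\}$ and have first moment $m\in[41d,42d]$. For large $n$ they satisfy the conditions of Lemma \ref{lem:two}. It remains to show that $|\E[M(w-Y_0-Y_1)]|\gtrsim\gamma$.

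The variable $Y_0+Y_1$ is a mixture of uniform sums. There are $l$ terms with probability $(l+1)(1-p)^2p^l$, and each length equals $b$ with probability $d/m\ge1/42$, independently. A uniform sum with law $P$ contributes
\[
(M*P)(w)=(V*P^{(j-1)})(w),
\]
which involves $P^{(j-1)}$ only within distance $d/2$ of $(j-1)b$. There are three cases.
\begin{itemize}
\item If $l<j-1$, or if $l=j-1$ and some length differs from $b$, the sum is at most $(j-1)b-d$. The contribution is zero.
\item If $l=j-1$ and all lengths equal $b$, then $P^{(j-1)}=b^{1-j}(\pt_0-\pt_b)^{*(j-1)}$. The contribution is $(-b)^{1-j}V(x_1)$, and $V(x_1)\ge\gamma/2$.
\item If $l\ge j$, the contribution has modulus at most $2C_j\gamma(2l/b)^{j-1}$. This is trivial for $j=1$, and otherwise follows from Lemma \ref{lem:unif} with $i=j-1$ and $\kappa=b/2$.
\end{itemize}
Altogether,
\[
|\E[M(w-Y_0-Y_1)]|\ge\gamma b^{1-j}(1-p)^2\Big(\frac j2\Big(\frac p{42}\Big)^{j-1}-2C_j\sum_{l\ge j}(l+1)(2l)^{j-1}p^l\Big).
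\]
We have $20\rho d\le p\le42d$, and the series is $O(p^j)$. For $d$ small enough, the right-hand side is therefore at least a positive constant times $\gamma\asymp(\log n)^{-j}$.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}
The first two lemmas were used for Theorem \ref{thm:up}, the next three for the lower bounds, and the last one for Theorem \ref{thm:bdd}. Recall that $\tau=1$.

\begin{lemma}\label{lem:tr}
Let $s\in\C_+$ and $r=|s|>0$. Each of $\int|1-e^{-sx}|^2\nu(\DD x)$, $r|\chi'(s)|$ and $|\chi(s)|$ is at most $4\chi(r)$. Furthermore,
\[
|D(s)|\ge r,\qquad|D(s)|\gtrsim\Phi(r),\qquad|\bar G(s)|\lesssim\frac1{\Phi(r)},\qquad|\bar G'(s)|\lesssim\frac1{r\Phi(r)} .
\]
\end{lemma}

\begin{proof}
We have $|1-e^{-sx}|\le\min\{rx,2\}$, and $t\min\{t,2\}\le4(e^{-t}-1+t)$ for $t\ge0$. This bounds the integral, and also $\chi'(s)=\int x(1-e^{-sx})\nu(\DD x)$. Integration along the ray from $0$ to $s$ then bounds $\chi(s)$, since $\chi(r)/r$ is nondecreasing.

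By symmetry, let $\Im s\ge0$. Write
\[
\frac{D(s)}s=1+\rho\int x\,\omega(sx)\,\nu(\DD x),\qquad\omega(z):=\int_0^1(1-e^{-zt})\,\DD t .
\]
For $z\ne0$ in the closed first quadrant, $\Re\omega(z)>0$; this gives $|D(s)|\ge r$. Also $\Im\omega(z)\ge0$, being the integral of $\sin(t\Im z)$ against a positive nonincreasing weight. In that quadrant $\omega(z)\sim z/2$ at zero and $\omega(z)\to1$ at infinity. By compactness,
\[
\Re\omega(z)+\Im\omega(z)\gtrsim\min\{1,|z|\}\ge\omega(|z|).
\]
Hence $|D(s)|\gtrsim r+\rho\chi(r)$. This is at least $\Phi(r)/2$, because $(1-\rho)\chi(r)\le(1-\rho)\rho\delta r=r$.

Finally, $h(s)=\psi(s)/(\rho\delta s)$ satisfies $|h|\le1$ and $|h'|\le2/r$, while $|D'|\le4\Phi(r)/r$. The last two bounds follow from $\bar G=h/D$; see \eqref{eq:G}.
\end{proof}

\begin{lemma}\label{lem:inv}
For $\ell\ge18$ and $r,w>0$,
\[
|G(w)-\Inv_r\bar G|\lesssim\frac1{\Phi(r)}\min\Big\{\frac1w,\sqrt{\frac r{\ell w}}\Big\}.
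\]
If $wr\le\ell/9$, the measure $|\Inv_r|$ has total mass $O(re^{2\ell})$.
\end{lemma}

\begin{proof}
The function $\bar G'$ is continuous on $\C_+\setminus\{0\}$, analytic in the interior, and $O(|s|^{-2})$ by Lemma \ref{lem:tr}. Since $xG(x)$ is continuous and has transform $-\bar G'$,
\begin{equation}\label{eq:inv}
wG(w)=-\frac1{2\pi\I}\int_{c-\I\infty}^{c+\I\infty}e^{sw}\bar G'(s)\,\DD s,\qquad c>0 .
\end{equation}

First let $wr>\ell/9$, so that the minimum has order $1/w$. Take $c=1/w$. Integration by parts over $|\Im s|\le r/2$ gives $w\Inv_r\bar G$, plus boundary terms of size $O(1/\Phi(r/2))$. The rest of the line contributes at most a constant times $\int_{r/2}^\infty(y\Phi(y))^{-1}\DD y\le1/\Phi(r/2)$. As $\Phi(r/2)\ge\Phi(r)/4$, the claim follows.

Now let $wr\le\ell/9$. Move the contour in \eqref{eq:inv} to the boundary of $\Omega=\{s\in\C_+:|s|\ge r\}$. Since $wR^2=\ell r$, the generating function of the Bessel functions and Parseval's identity give
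\[
e^{sw-\ell r/s}=\sum_{k\in\mathbb Z}a_k(s/R)^k,\qquad\sum_{k\in\mathbb Z}a_k^2=1 .
\]
It follows that
\begin{equation}\label{eq:diff}
e^{sw}-K(s)=e^{\ell r/s}\Big(\frac{a_1s}{s+R}+\sum_{k\le0}a_k(s/R)^k\Big).
\end{equation}
The right-hand side is analytic and bounded on $\Omega$. Closing the contour to the right shows that its integral against $\bar G'$ vanishes. So $e^{sw}$ may be replaced by $K(s)$. After an integration by parts, the semicircle $\Gamma_r$ then contributes exactly $w\Inv_r\bar G$.

On the two remaining half-lines we have $s=\I y$ and $|e^{\ell r/s}|=1$. Let $t=|y|/R$. We apply Cauchy--Schwarz to the definition of $K$ if $t<1$, and to \eqref{eq:diff} if $t>1$, and find
\[
|K(\I y)|\le\frac{2t^2}{\sqrt{1-t^2}}\quad(t<1),\qquad|K(\I y)|\le\frac{3t}{\sqrt{t^2-1}}\quad(t>1).
\]
Divided by $t^2$, this bound is integrable over $(0,\infty)$. By Lemma \ref{lem:tr}, $|\bar G'(\I y)|\lesssim r/(y^2\Phi(r))$ for $|y|\ge r$. Therefore
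\[
|G(w)-\Inv_r\bar G|\lesssim\frac r{wR\,\Phi(r)}=\frac1{\Phi(r)}\sqrt{\frac r{\ell w}},
\]
and the square root is the smaller term of the minimum in this case.

On the annulus $r/2\le|s|\le3r/2$ we have $|s|\le R/2$, and so $|K|\lesssim e^{2\ell}r^2/R^2$. Cauchy's estimate gives the same bound for $r|K'|$ on $\Gamma_r$. The mass of $|\Inv_r|$ is thus at most a constant times $e^{2\ell}r^2/(wR^2)=re^{2\ell}/\ell$.
\end{proof}

In the next two lemmas, $Q_i$ denotes the compound Poisson law with L\'evy measure $\nu_i$.

\begin{lemma}\label{lem:two}
Let $\nu_0,\nu_1$ be finite measures on $(0,\infty)$ with the same first moment $m\in(0,1]$, and suppose that ${\rm TV}(Q_0^{\otimes n},Q_1^{\otimes n})\le\frac12$. Put
\[
M(x)=\int\min\{x^+,y\}\,(\nu_1-\nu_0)(\DD y),\qquad p=\frac{\rho m}{1+\rho m}.
\]
Let $Y_0,Y_1$ be independent, with $Y_i$ given by \eqref{eq:PK} with $p$ in place of $\rho$ and $x\nu_i(\DD x)/m$ in place of $\mu$. Then
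\[
\Risk_n(w)\ge\frac\rho4\,\big|\E[M(w-Y_0-Y_1)]\big|\ge\frac\rho4\big(|M(w)|-4m\|M\|_\infty\big).
\]
If both measures live on $(0,b]$, the same holds for $\Risk_n^b(w)$.
\end{lemma}

\begin{proof}
Note that $\rho\delta=1/(1-\rho)>m$. Add $\eta^{-1}(\rho\delta-m)\pt_\eta$ to both measures, with $\eta>0$ small. This produces two queues with load $\rho$. It adds the same independent noise to both samples, so their distance remains at most $\frac12$. By Le Cam's two-point bound, the minimax risk is at least a quarter of the difference between the two values of $F^Y(w)$.

Let $\psi_i(s)=\int(1-e^{-sx})\nu_i(\DD x)$. The added atom contributes $O(\eta)$ to $\chi(s)$ for fixed $s$ and $\rho$. As $\eta\downarrow0$, the workload transforms \eqref{eq:G} therefore converge to
\[
\frac s{s+\rho(ms-\psi_i(s))}=\frac{1-p}{1-p\,\psi_i(s)/(ms)}=\tilde Y_i(s).
\]
Since $Y_i$ has no atom at $w$, the two values of $F^Y(w)$ converge to $\PP(Y_i\le w)$. From $\bar M=(\psi_1-\psi_0)/s^2$ we get $(\tilde Y_1-\tilde Y_0)/s=\rho\bar M\tilde Y_0\tilde Y_1$, that is,
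\[
\PP(Y_1\le w)-\PP(Y_0\le w)=\rho\,\E[M(w-Y_0-Y_1)].
\]
This proves the first inequality. The second follows from $\PP(Y_0+Y_1>0)\le2p\le2m$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $k\ge2$. Let $\sigma\in L^1$ be supported in a subinterval of $[0,\infty)$ of length $d$, and orthogonal to all polynomials of degree below $k$. Let $\mathcal U$ be the uniform law on $[0,20d/k]$, and put
\[
\nu_0=4k\,\mathcal U+\sigma^-(x)\DD x,\qquad\nu_1=4k\,\mathcal U+\sigma^+(x)\DD x .
\]
Both measures have first moment $40d+\frac12\int x|\sigma(x)|\DD x$, and
\[
{\rm TV}(Q_0^{\otimes n},Q_1^{\otimes n})\le ne^{-k}\|\sigma\|_1 .
\]
This bound persists if the same finite measure is added to $\nu_0$ and $\nu_1$.
\end{lemma}

\begin{proof}
The first claim follows from $\int x\sigma(x)\DD x=0$. Let $Q_t$ and $Q_*$ be the compound Poisson laws with L\'evy measures $(1-t)\nu_0+t\nu_1$ and $4k\,\mathcal U$. Since $\int\sigma=0$, we have $Q_1-Q_0=\int_0^1\sigma*Q_t\,\DD t$. Every $Q_t$ has $Q_*$ as a convolution factor, also after a common measure has been added. With $\Pi$ a Poisson variable of mean $4k$, we obtain
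\[
\|Q_1-Q_0\|_1\le\|\sigma*Q_*\|_1\le\PP(\Pi<k)\,\|\sigma\|_1+\|\sigma*\mathcal U^{*k}\|_1 .
\]
Here $\PP(\Pi<k)\le e^k\E[e^{-\Pi}]\le e^{-k}$. By orthogonality, the $k$-fold primitive of $\sigma$ is supported in the same interval as $\sigma$, so its norm is at most $d^k\|\sigma\|_1/k!$. The $k$-th derivative of $\mathcal U^{*k}$ has norm at most $(k/(10d))^k$. Hence $\|\sigma*\mathcal U^{*k}\|_1\le(e/10)^k\|\sigma\|_1\le e^{-k}\|\sigma\|_1$. Subadditivity of TV over products completes the proof.
\end{proof}

\begin{lemma}\label{lem:wave}
For each integer $j\ge1$ there is a $C_j\ge1$ with the following property. Let $x_0\in(0,\frac12]$, and let $k\ge\max\{j,2/\sqrt{x_0}\}$ be an integer. Then there is a function $g$ on $\R$, supported in $[0,1]$ and orthogonal to all polynomials of degree below $k$, such that $g^{(j)}$ is absolutely continuous and
\[
g(x_0)\ge\frac12,\qquad\|g\|_\infty\le C_j,\qquad\int\Big(1+\frac x{x_0}\Big)|g^{(j+1)}(x)|\,\DD x\le C_j\Big(\frac k{\sqrt{x_0}}\Big)^j .
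\]
\end{lemma}

\begin{proof}
Constants in this proof depend on $j$. Substitute $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and let $\theta_0\le\pi/2$ correspond to $x_0$. Then $\theta_0\asymp\sin\theta_0\asymp\sqrt{x_0}$ and $k\sin\theta_0\ge2$. Define
\[
q(t)=\cos\big((j+4)kt\big)\Big(\frac{\sin(kt/2)}{k\sin(t/2)}\Big)^{2j+4},\qquad\zeta(\theta)=q(\theta-\theta_0)-q(\theta+\theta_0),
\]
and let $g(x)=(\sin\theta/\sin\theta_0)^{2j}\zeta(\theta)$ on $[0,1]$.

As a function of $\theta$, $g$ is a sine polynomial whose frequencies are at least $2k+2-j>k$. On the other hand, $x^i\,\DD x/\DD\theta$ is a sine polynomial of degree $i+1$. This gives the orthogonality. On $[0,1]$, $g$ equals $(x(1-x))^{j+1/2}$ times a polynomial, so $g^{(j)}$ is absolutely continuous on $\R$. Also $g(x_0)=1-q(2\theta_0)\ge\frac12$.

For $|t|\le\pi$, the $i$-th derivative of $\sin(kt/2)/(k\sin(t/2))$ is $O(k^i/(1+k|t|))$. Write $v=1+k|\theta-\theta_0|$. The distance from $\theta+\theta_0$ to $2\pi\mathbb Z$ is at least $|\theta-\theta_0|$, so
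\[
|\zeta^{(i)}(\theta)|\lesssim k^iv^{-2j-4}\quad(0\le i\le j+1),\qquad|\zeta(\theta)|\lesssim k\sin\theta\;v^{-2j-4}.
\]
The second bound follows from the first, using $\zeta(0)=\zeta(\pi)=0$ and the mean value theorem when $k\sin\theta\le1$. Since $\theta\le\theta_0v$, we get $|g|\lesssim1$.

Finally, $\DD/\DD x=(2/\sin\theta)\,\DD/\DD\theta$. Applying this operator $j+1$ times gives
\[
|g^{(j+1)}(x)|\lesssim\theta_0^{-2j}\sum_{i=0}^{j+1}(\sin\theta)^{i-2}|\zeta^{(i)}(\theta)| .
\]
As $\DD x=\frac12\sin\theta\,\DD\theta$, it follows that
\[
|g^{(j+1)}(x)|\,\DD x\lesssim\theta_0^{-2j}(1+k\sin\theta)^jv^{-2j-4}\,k\,\DD\theta\lesssim(k/\theta_0)^jv^{-j-4}\,k\,\DD\theta .
\]
Multiply by $1+x/x_0\lesssim v^2$ and integrate.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $P$ be the law of a uniform sum with at most $l$ terms, and let $i\ge1$ and $\kappa>0$. On the half-line $((i-1)b+\kappa,\infty)$, the distributional derivative $P^{(i)}$ is a measure of norm at most $(2l)^i/(b^{i-1}\kappa)$. The same number bounds the $i$-th derivative of the distribution function there.
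\end{lemma}

\begin{proof}
Order the lengths as $b_1\ge b_2\ge\cdots$. If their sum is at most $(i-1)b+\kappa$, both derivatives vanish on the half-line. Otherwise there are at least $i$ terms, $b_i\ge\kappa/l$, and $b_{i-1}\ge b/l$ if $i\ge2$. Differentiating each of the first $i$ convolution factors once shows that $\|P^{(i)}\|_1\le2^i/(b_1\cdots b_i)$ on all of $\R$. The $i$-th derivative of the distribution function is $x\mapsto P^{(i)}((-\infty,x])$, which obeys the same bound.
\end{proof}

\section{Discussion, concluding remarks}\label{sec:disc}
For a fixed queue, the workload distribution can be estimated from aggregated input at a nearly parametric rate \cite{BM}. Theorem \ref{thm:main} shows that no estimator does so uniformly in the arrival rate. The obstacle is visible in Lemma \ref{lem:hide}: of the order of $\log n$ small jobs per interval are enough to conceal any bounded change of the jump measure on a short interval that preserves of the order of $\log n$ moments. What remains visible is what polynomials of degree $\log n$ can detect. Their resolution is $1/\log n$ inside an interval and $1/\log^2n$ at its ends, which explains the profile $\varepsilon_n$ at low levels.

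For the choice of $\delta$, the result has a simple reading. Suppose a horizon $T=n\delta$ is available and $w\ge\tau$. Whenever the minimax error is small compared with $\rho$, it has order
\[
\rho\Big(\frac{\rho(1-\rho)\delta}{w\log n}+\sqrt{\frac w{\rho(1-\rho)T}}\Big).
\]
The second term depends on the measurement scheme only through the horizon. The first is the cost of aggregation. It falls in proportion to $\delta$, but hardly at all with a longer horizon.

Our results concern orders of magnitude. The tuning constants in Section \ref{sec:est} were chosen to keep the proofs short, and they are far too cautious for practical sample sizes. We have not studied their calibration, nor the sharp constants in Theorems \ref{thm:main} and \ref{thm:bdd}.

\end{document}
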